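# Quasi-polynomial Complexity of Nonmonotone Variational Inequality Problems with an Unknown Smooth Strongly Convex Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for nonmonotone variational inequalities usually assume that the Minty problem is solvable, so that the squared distance to some point is a Lyapunov function. We study the case where the Lyapunov function is an unknown strongly convex function with a bounded and Lipschitz Hessian. For a Lipschitz mapping on a compact convex subset of $\mathbb R^n$, with all constants polynomially bounded, a deterministic algorithm reaches residual $\varepsilon$ after $(n\log(1/\varepsilon))^{O(\log\log(n/\varepsilon))}$ evaluations. Conversely, for $2^{-n}\le\varepsilon\le n^{-\log n}$, every randomized algorithm needs $n^{\Omega(\log\log(1/\varepsilon))}$ evaluations. This holds even if the Lyapunov function is within $1/n$ of $\frac12\|x\|^2$, together with any fixed number of derivatives. We also show that minimizing a Lipschitz convex function composed with an unknown smooth, well-conditioned change of variables of the cube, to accuracy $2^{-n}$, has first-order oracle complexity $n^{\Theta(\log n)}$.

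*Key words and phrases.* variational inequality, nonmonotone, Lyapunov function, hidden convexity, oracle complexity.

## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, compact and convex, $P_C$ is the metric projection onto $C$, and $N_C(y)$ is the normal cone at $y$. Logarithms have base 2. Given a continuous mapping $F\colon C\to\mathbb R^n$, the problem $\mathrm{VIP}(C,F)$ asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall\,y\in C.$$

Put $r(x,\alpha)=x-P_C(x-\alpha F(x))$. We call $x\in C$ an *$\varepsilon$-solution* if $\|r(x,1)\|\le\varepsilon$. The Minty solution set is

$$S_M=\{x\in C:\langle F(y),y-x\rangle\ge0,\ \forall\,y\in C\}.$$

Ye and He [19] obtained a convergent projection method under the sole assumption $S_M\ne\emptyset$. Ye [18] reduced its update to a projection onto one half-space. Tuyen, Manh and Dinh [17] added inertia in order to speed it up. Their iteration has the following form.

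**Algorithm TMD.**

*Step 1.* Extrapolate $w^k=x^k+\theta_k(x^k-x^{k-1})$ and compute $z^k=P_C(w^k-\lambda_kF(w^k))$.

*Step 2.* Store the half-space $\{x:\langle v^k,x-z^k\rangle\le0\}$, where

$$v^k=w^k-z^k-\lambda_k(F(w^k)-F(z^k)).\tag{1.1}$$

*Step 3.* Obtain $x^{k+1}$ by projecting $w^k$ onto the farthest stored half-space.

The direction (1.1) is familiar from projection-contraction methods such as [16]. For Lipschitz $F$ with $S_M\neq\emptyset$, Anagnostides, Farina, Sandholm and Zhang [1] gave an ellipsoid method whose running time is polynomial in $n$ and $\log(1/\varepsilon)$. See [15] for inclusions.

These results rest on the fact that, for $x^*\in S_M$, the function $V(y)=\frac12\|y-x^*\|^2$ satisfies

$$\langle F(y)+\nu,\nabla V(y)\rangle\ge0,\quad\forall\,y\in C,\ \nu\in N_C(y).\tag{1.2}$$

Thus $V$ is a Lyapunov function of the projected dynamics. Requiring its level sets to be exact spheres is restrictive, since an arbitrarily small smooth change of coordinates can destroy that property. This leads to the following question.

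*How hard is $\mathrm{VIP}(C,F)$ if (1.2) holds for some smooth strongly convex function $V$ that the algorithm does not know?*

We answer it up to a constant factor in the exponent, for a wide range of accuracies.

- **Upper bound (Theorem 3.3).** If the Hessian of $V$ is bounded and Lipschitz, a deterministic algorithm finds an $\varepsilon$-solution. It applies to every continuous $F$ with a known modulus of continuity. For Lipschitz $F$ and polynomially bounded constants, it makes $(n\log(1/\varepsilon))^{O(\log\log(n/\varepsilon))}$ evaluations.
- **Lower bound (Theorem 4.3).** For $2^{-n}\le\varepsilon\le n^{-\log n}$, every randomized algorithm needs $n^{\Omega(\log\log(1/\varepsilon))}$ evaluations. The algorithm may use inertia, unlimited memory and all derivatives of $F$. The function $V$ can be taken within $1/n$ of $\frac12\|y\|^2$, together with any fixed number of derivatives.
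- **Hidden convexity (Theorems 3.4 and 4.4).** Let $f=\psi\circ h$, where $\psi$ is convex and Lipschitz, and $h$ is an unknown well-conditioned $C^3$ change of variables of the cube. Minimizing $f$ to accuracy $2^{-n}$ takes $n^{\Theta(\log n)}$ first-order queries in the worst case.

Hence the polynomial bound of [1] does not survive a small smooth deformation of the Minty condition, but the loss is only quasi-polynomial.

The closest earlier work concerns contractions. Daskalakis, Farina and Zhang [4] solve $\ell_p$-contractions in polynomial time for even $p$. They also treat functions drawn from a finite-dimensional family, such as unknown linear images of these norms, in time polynomial in $n^p$ and $\log(1/\varepsilon)$. On the cube, polynomial time is now known for every fixed $1\le p<\infty$ [20], and quasi-polynomial time for $p=\infty$ [14]. For all these norms, polynomially many queries suffice [3, 8]. Our family of Lyapunov functions is infinite-dimensional, and the obstruction already appears in the number of queries.

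For hidden convex problems without strong convexity, the bounds of Fatkhullin, He and Hu [7] are polynomial in $1/\varepsilon$. Star-convex functions can be minimized in polynomial time [10]. To our knowledge, no superpolynomial lower bound was known for either class considered here.

Our algorithm applies the ellipsoid method to the coefficients of an unknown test mapping and combines the resulting cuts. This idea comes from [13, 11, 4]. We use it on Taylor models at a sequence of scales, to turn many shallow cuts into one much deeper cut. The lower bound reveals one coordinate at a time, as in [12], and forces inner problems to be solved repeatedly, as in the lower bound for Tarski fixed points in [5]. We create this repetition with a smooth random potential that has independent parts at every scale.

Section 2 collects definitions and known lemmas. Section 3 presents the algorithms and their complexity. Section 4 constructs the hard examples.

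## 2. Preliminaries

Unmarked norms are Euclidean norms or the induced operator norms. We count operations in exact real arithmetic and assume that $P_C$ is available.

**Definition 2.1.** Let $\mu\in(0,1/2]$, $H\ge1$, and let $U\subset C$ be convex.

(a) A mapping $G$, continuously differentiable near $U$, is a *$(\mu,H)$-kernel on $U$* if, for all $x,y\in U$,

$$\|DG(x)-I\|\le1-\mu,\qquad\|DG(x)-DG(y)\|\le H\|x-y\|,\tag{2.1}$$

$$\langle\nu,G(y)\rangle\ge0,\quad\forall\,\nu\in N_C(y).\tag{2.2}$$

(b) A function $V$ is a *$(\mu,H)$-Lyapunov function* of $\mathrm{VIP}(C,F)$ if $\nabla V$ is a $(\mu,H)$-kernel on $C$ and $\langle F(y),\nabla V(y)\rangle\ge0$ on $C$.

(c) Given $G$, a unit vector $a$ is a *$\gamma$-cut at $y$* if $\langle a,G(y)\rangle\ge\gamma$.

The two sign conditions in (b) are together equivalent to (1.2). The first inequality in (2.1) reads $\mu I\preceq\nabla^2V\preceq(2-\mu)I$. Any strongly convex $C^2$ function with bounded Hessian satisfies it for some $\mu$ after multiplication by a constant.

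For a simple example, take $C=\{y_1^2+2y_2^2\le1\}$, $F(y)=(2y_2,-y_1)$ and $V(y)=(y_1^2+2y_2^2)/4$. Then $V$ is a Lyapunov function and the origin is the only solution. Since $\langle F(y),y\rangle=y_1y_2$ changes sign, $S_M=\emptyset$.

**Lemma 2.2.** [6, 17] *The mapping $P_C$ is nonexpansive, and $x-P_C(x)\in N_C(P_C(x))$. Moreover, $\|r(x,\alpha)\|\ge\alpha\|r(x,1)\|$ for $0<\alpha\le1$.*

**Lemma 2.3.** [11] *Let $\Theta\subset\mathbb R^p$ be a compact convex set with a separation oracle. Suppose that $B(0,\varrho)\subset\Theta\subset B(0,\varrho')$ with $\varrho\le1\le\varrho'$, and let $\eta\in(0,1)$. There is a deterministic method which proposes $O(p^2\log(2\varrho'/(\varrho\eta)))$ points $\theta_t\in\Theta$, receives for each an arbitrary vector $e_t$ with $0<\|e_t\|\le2$, and returns weights $\pi_t\ge0$ of sum one such that*

$$\sum_t\pi_t\langle e_t,\theta-\theta_t\rangle\le\eta,\quad\forall\,\theta\in\Theta.\tag{2.3}$$

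*Its numbers of arithmetic operations and separation calls are polynomial in $p$ and $\log(2\varrho'/(\varrho\eta))$.*

We recall the reason. Run the ellipsoid method, keeping the half-space $\langle e_t,\theta-\theta_t\rangle\ge0$ whenever the center $\theta_t$ lies in $\Theta$. Stop when the volume is below that of $\beta\Theta$, where $\beta=\eta/(8\varrho')$. For every $\theta\in\Theta$, some point of $(1-\beta)\theta+\beta\Theta$ has then been discarded, so $\min_t\langle e_t,\theta-\theta_t\rangle\le\eta/2$. The minimax theorem gives the weights, and [11] shows how to compute them.

**Lemma 2.4.** [9, 2] *Let $X=\sum_iw_ib_i$, where $w\neq0$ and the $b_i$ are independent and uniform on $[-1/2,1/2]$. Then $\mathbb P(|X|>t)\le2\exp(-2t^2/\|w\|^2)$ for $t>0$, and $X$ has a density bounded by $\sqrt2/\|w\|$.*

## 3. Algorithms for VIPs and hidden convex problems

Fix $\mu$, $H$ and an integer $K\ge1$. Define

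$$\gamma_k=\frac{\mu^2}{4H}\,2^{-2^k}\quad(0\le k\le K),\qquad R=\frac{\mu}{4H}.$$

These numbers satisfy

$$\frac H2\Big(\frac{\gamma_k}{\mu}\Big)^2=\frac{\gamma_{k+1}}8,\qquad\sum_{k=0}^K\frac{\gamma_k}{\mu}<R.\tag{3.1}$$

The following procedure uses a *base routine*, which receives a point of $C$ and returns a unit vector. Its purpose is to convert $\gamma_K$-cuts into a $\gamma_0$-cut without evaluating $G$.

**Procedure $\mathrm{Cut}(k,c)$**, for $c\in C$.

If $k=K$, return the answer of the base routine at $c$. Otherwise, do the following steps.

*Step 1.* For $\theta=(g,A)\in\mathbb R^n\times\mathbb R^{n\times n}$, write $G_\theta(y)=g+(I+A)(y-c)$. Run the method of Lemma 2.3 with

$$\Theta=\{(g,A):\|g\|\le\gamma_k,\ \|A\|\le1-\mu\},\qquad\eta=\gamma_{k+1}/8,$$

using the Frobenius inner product for matrices. Answer each proposal $\theta_t$ as follows.

(a) Starting from $u^0=c$, iterate $u^{i+1}=P_C(u^i-G_{\theta_t}(u^i))$ until $\|u^{i+1}-u^i\|\le\eta$. Set

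$$y_t=u^{i+1},\qquad\nu_t=u^i-G_{\theta_t}(u^i)-y_t.$$

(b) If $\|\nu_t\|\ge\gamma_{k+1}/2$, set $a_t=\nu_t/\|\nu_t\|$. Otherwise, set $a_t=\mathrm{Cut}(k+1,y_t)$.

(c) Answer $e_t=(a_t,\ a_t(y_t-c)^T)$.

*Step 2.* With the resulting weights, form $b=\sum_t\pi_ta_t$. Return $b/\|b\|$, or a fixed unit vector if $b=0$.

**Lemma 3.1.** *Let $x\in C$ and $U=C\cap B(x,R)$.*

(a) *Whatever the base routine returns, $\mathrm{Cut}(0,x)$ calls it at most $(c_0n^4\log(n/\gamma_K))^K$ times, where $c_0$ is an absolute constant. All points $y_t$, at all levels, lie in $U$.*

(b) *Suppose that $G$ is a $(\mu,H)$-kernel on $U$ and that every answer of the base routine is a $\gamma_K$-cut. Then $\mathrm{Cut}(0,x)$ is a $\gamma_0$-cut at $x$.*

*Proof.* (a) We have $u-G_\theta(u)=c-g-A(u-c)$ and $P_C(c)=c$. Hence the mapping iterated in Step 1(a) is a $(1-\mu)$-contraction and maps $B(c,\gamma_k/\mu)$ into itself. The iteration stops after $O(\mu^{-1}\log(1/\gamma_K))$ steps, and

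$$\|y_t-c\|\le\gamma_k/\mu.\tag{3.2}$$

By (3.1), all these points lie in $U$, and $1\le\|e_t\|\le2$. Lemma 2.3 applies with $p=n+n^2$, $\varrho=\gamma_k$ and $\varrho'=\sqrt{n+1}$. Each call therefore makes $O(n^4\log(n/\gamma_K))$ calls at the next level.

(b) We show by downward induction that every call $\mathrm{Cut}(k,c)$ that occurs returns a $\gamma_k$-cut at $c$. For $k=K$, this is the hypothesis. Let $k<K$, so that $\gamma_{k+1}=8\eta$.

By Lemma 2.2, $\nu_t\in N_C(y_t)$. Furthermore,

$$\|G_{\theta_t}(y_t)+\nu_t\|=\|(u^i-G_{\theta_t}(u^i))-(y_t-G_{\theta_t}(y_t))\|\le\eta.$$

If $\|\nu_t\|\ge4\eta$, then $\langle a_t,G(y_t)\rangle\ge0$ by (2.2), while $\langle a_t,G_{\theta_t}(y_t)\rangle\le-3\eta$. If $\|\nu_t\|<4\eta$, then $\langle a_t,G(y_t)\rangle\ge8\eta$ by induction, while $\|G_{\theta_t}(y_t)\|\le5\eta$. In both cases,

$$\langle a_t,G(y_t)-G_{\theta_t}(y_t)\rangle\ge3\eta.$$

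Put $A^*=DG(c)-I$ and $\theta^*=(G(c),A^*)$. Taylor's formula, (3.1) and (3.2) give $\|G(y_t)-G_{\theta^*}(y_t)\|\le\eta$. Consequently,

$$\langle e_t,\theta^*-\theta_t\rangle=\langle a_t,G_{\theta^*}(y_t)-G_{\theta_t}(y_t)\rangle\ge2\eta.\tag{3.3}$$

For every $g$ with $\|g\|\le\gamma_k$, the point $\theta=(g,A^*)$ belongs to $\Theta$. Average (3.3) with the weights $\pi_t$ and subtract (2.3). The matrix terms cancel, and we obtain

$$\langle b,G(c)-g\rangle\ge\eta>0.$$

Thus $b\ne0$. The choice $g=\gamma_kb/\|b\|$ shows that $b/\|b\|$ is a $\gamma_k$-cut at $c$. $\square$

We now apply the procedure to $\mathrm{VIP}(C,F)$. Let $D,M\ge1$ bound the diameter of $C$ and the norm of $F$, respectively. Given $\varepsilon\in(0,1)$, let $\delta\in(0,1]$ satisfy

$$x,y\in C,\quad\|x-y\|\le\delta\quad\Longrightarrow\quad\|F(x)-F(y)\|\le\mu\varepsilon/4.\tag{3.4}$$

If $F$ is $L$-Lipschitz, we may take $\delta=\min\{1,\mu\varepsilon/(4L)\}$.

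**Algorithm 1.**

*Initialization.* Take $x^0\in C$ and set

$$\alpha=\frac\delta M,\qquad m=\log\frac{2nHM}{\mu\delta\varepsilon},\qquad K=\lceil\log m\rceil.$$

*Base routine at $w$.* If $\|r(w,1)\|\le\varepsilon$, stop the whole algorithm and output $w$. Otherwise, compute

$$z=P_C(w-\alpha F(w)),\qquad v=w-z-\alpha(F(w)-F(z)),$$

and return $v/\|v\|$.

*Iteration $j$ ($j=0,1,\dots$).* Compute $a^j=\mathrm{Cut}(0,x^j)$ and $x^{j+1}=P_C(x^j-\frac{\gamma_0}{4}a^j)$.

The base routine returns the direction (1.1). The next lemma shows that this direction remains informative when $S_M$ is empty.

**Lemma 3.2.** *Let $V$ be a $(\mu,H)$-Lyapunov function and $G=\nabla V$. If the base routine does not stop, then $v\neq0$ and $v/\|v\|$ is a $\gamma_K$-cut at $w$.*

*Proof.* Put $d=w-z$. Lemma 2.2 gives $\alpha\varepsilon<\|d\|\le\alpha M=\delta$. By (3.4),

$$\|v-d\|\le\alpha\mu\varepsilon/4\le\mu\|d\|/4.$$

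Since $v\in\alpha F(z)+N_C(z)$, we have $\langle v,G(z)\rangle\ge0$. By (2.1), $G(w)-G(z)=d+e$ with $\|e\|\le(1-\mu)\|d\|$. Therefore,

$$\langle v,G(w)\rangle\ge\langle d,d+e\rangle+\langle v-d,d+e\rangle\ge\frac\mu2\|d\|^2.$$

As $0<\|v\|\le2\|d\|$, the vector $v/\|v\|$ is a $(\mu\alpha\varepsilon/4)$-cut. Finally, $\gamma_K\le\mu2^{-m}/4\le\mu\alpha\varepsilon/4$. $\square$

**Theorem 3.3.** *Let $F$ be continuous, with $D,M,\delta$ as above, and suppose that $\mathrm{VIP}(C,F)$ has a $(\mu,H)$-Lyapunov function. Then Algorithm 1 outputs an $\varepsilon$-solution after*

$$O\Big(\frac{D^2H^2}{\mu^4}\Big)\,(c_1n^4m)^{\lceil\log m\rceil},\qquad m=\log\frac{2nHM}{\mu\delta\varepsilon},$$

*evaluations of $F$, where $c_1$ is an absolute constant. The number of projections and arithmetic operations is at most this bound times a polynomial in $n$, $m$ and $1/\mu$.*

*Proof.* Write $G=\nabla V$.

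*Step (i). The range of $V$.* Let $\bar x$ minimize $V$ on $C$. Then $-G(\bar x)\in N_C(\bar x)$, and (2.2) forces $G(\bar x)=0$. Since $G$ is 2-Lipschitz, $V(x^0)-V(\bar x)\le D^2$.

*Step (ii). Descent.* Suppose that iteration $j$ is completed. By Lemmas 3.1 and 3.2, $a^j$ is a $\gamma_0$-cut at $x^j$. Put $t=\gamma_0/4$. Then $x^{j+1}-x^j=-ta^j-\nu$ with $\nu\in N_C(x^{j+1})$, and $\|x^{j+1}-x^j\|\le t$. Convexity of $V$ and (2.2) yield

$$V(x^{j+1})-V(x^j)\le\langle G(x^{j+1}),x^{j+1}-x^j\rangle\le-t\langle a^j,G(x^{j+1})\rangle\le-t(\gamma_0-2t)=-\frac{\gamma_0^2}8.$$

*Step (iii). Counting.* At most $8D^2/\gamma_0^2=512D^2H^2/\mu^4$ iterations are completed. Since $2^K\le2m$, we have $\gamma_K\ge2^{-4m}$. Each base call evaluates $F$ at most twice, so Lemma 3.1(a) gives the first bound. The second follows from Lemma 2.3 and the bound on the length of Step 1(a). $\square$

The procedure also applies to functions that are convex in unknown coordinates. Let $\kappa\ge1$. We call $f\colon C\to\mathbb R$ *$\kappa$-hidden convex* if $f=\psi\circ h$, where:

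- $\psi\colon\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz;
- $h$ is of class $C^3$ near $C$ and injective on $C$, and $h(C)$ is convex;
- $\|Dh\|$, $\|(Dh)^{-1}\|$, $\|D^2h\|$ and $\|D^3h\|$ are at most $\kappa$ on $C$.

A first-order query at $y\in C$ returns $f(y)$ and a vector $f'(y)=Dh(y)^T\xi$ with $\xi\in\partial\psi(h(y))$. Neither $\psi$ nor $h$ is given.

**Algorithm 2.**

*Initialization.* Take $x^0\in C$ and set

$$\mu=\frac12,\qquad H=2\kappa^4,\qquad m=8\log\frac{2n\kappa D}{\varepsilon},\qquad K=\lceil\log m\rceil,\qquad\tau=\frac1{128\kappa^6D}.$$

*Base routine at $y$.* If $f'(y)=0$, stop and output $y$. Otherwise, return $f'(y)/\|f'(y)\|$.

*Iteration $j$.* Run $\mathrm{Cut}(0,x^j)$. Let $x^{j+1}$ be a point with the smallest value of $f$ among $x^j$ and the points queried. Stop after $\lceil\tau^{-1}\log(2\kappa D/\varepsilon)\rceil$ iterations and output the last iterate.

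**Theorem 3.4.** *If $f$ is $\kappa$-hidden convex and $\varepsilon\in(0,1)$, then Algorithm 2 outputs $x\in C$ with $f(x)\le\min_Cf+\varepsilon$ after $O(\kappa^6Dm)(c_1n^4m)^{\lceil\log m\rceil}$ first-order queries.*

*Proof.* If $f'(y)=0$, then $0\in\partial\psi(h(y))$ and $y$ is a minimizer. Assume that this never happens. Let $x^*$ be a minimizer and $f^*=f(x^*)$. Fix $j$ and define

$$u=(1-\tau)h(x^j)+\tau h(x^*)\in h(C),\qquad G(y)=Dh(y)^{-1}(h(y)-u).$$

Here $R=1/(16\kappa^4)$ and $\gamma_0=R/4$. We have

$$\|G(x^j)\|\le\tau\kappa^2D=\gamma_0/2.\tag{3.5}$$

We claim that $G$ is a $(1/2,2\kappa^4)$-kernel on $U=C\cap B(x^j,R)$. On $U$ we have $\|h-u\|\le2\kappa R$. The first and second derivatives of $(Dh)^{-1}$ are bounded by $\kappa^3$ and $3\kappa^5$, respectively. Hence

$$\|DG-I\|\le2\kappa^4R\le\tfrac12,\qquad\|D^2G\|\le6\kappa^6R+\kappa^4\le2\kappa^4.$$

The curve $t\mapsto h^{-1}(h(y)+t(u-h(y)))$, $0\le t\le1$, stays in $C$ and has initial velocity $-G(y)$. This proves (2.2), and hence the claim.

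By (3.5), no $\gamma_0$-cut exists at $x^j$. Lemma 3.1(b) therefore gives a queried point $y$ at which the base routine did not return a $\gamma_K$-cut. Since $\|f'(y)\|\le\kappa$,

$$f(y)-\psi(u)\le\langle\xi,h(y)-u\rangle=\langle f'(y),G(y)\rangle\le\kappa\gamma_K\le\kappa2^{-m}\le\tau\varepsilon/2.$$

Convexity of $\psi$ now gives

$$f(x^{j+1})-f^*\le(1-\tau)(f(x^j)-f^*)+\tau\varepsilon/2.$$

The initial gap is at most $\kappa D$, so the final gap is at most $\varepsilon$. The number of queries follows from Lemma 3.1(a) and $\gamma_K\ge2^{-4m}$. $\square$

## 4. Hard examples

In this section, $C=[-1,1]^n$. A *local query* at $y$ returns the germ of the mapping or function at $y$. In particular, it returns the value and all existing derivatives. We place no restriction on computation between queries.

Fix an integer $s\ge3$, and let $n$ be sufficiently large in terms of $s$. For an integer $1\le K\le n$, put

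$$N=n^K,\qquad\rho_1=N^{-(2s+10)},\qquad\rho_{k+1}=\rho_k^{s+2},\qquad\sigma=\rho_{K+1}.$$

Then $\rho_k^{1/2}\le N^{-8}$ and

$$\log(1/\sigma)=(2s+10)K(s+2)^K\log n\le(2s+10)(2s+4)^K\log n.\tag{4.1}$$

Choose $\omega\in C^\infty(\mathbb R)$ with compact support in $(-1,1)$ and $\sum_{z\in\mathbb Z}\omega(t-z)^2=1$ for all $t$. For $1\le i\le n$ and $1\le k\le K$, define

$$\Phi_{ik}(u)=\sum_{z=(z_i,\dots,z_n)}\big(b_{ikz}\cos u_i+b'_{ikz}\sin u_i\big)\prod_{l=i}^n\omega(u_l-z_l).$$

The sum runs over integer vectors with $|z_l|\le1/(2\rho_k)$. All coefficients $b_{ikz},b'_{ikz}$ are independent and uniform on $[-1/2,1/2]$. Finally, set

$$W(y)=\sum_{i,k}\rho_k^{s+2}\Phi_{ik}(y/\rho_k),\qquad V(y)=\tfrac12\|y\|^2+W(y),\qquad h=\nabla V.$$

Because $\Phi_{ik}$ depends only on $u_i,\dots,u_n$,

$$h_l(y)=y_l+\sum_{i\le l}\sum_{k=1}^K\rho_k^{s+1}(\partial_l\Phi_{ik})(y/\rho_k).\tag{4.2}$$

The examples will reveal an equation $h_l=0$ only at points where all earlier equations nearly hold. Correcting coordinate $l$ at one scale moves the point into unexplored territory at the next scale. There, the earlier equations must be solved again.

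**Lemma 4.1.** *With probability at least $1/2$,*

$$\|D^jW(y)\|\le n^{-3}\quad\text{for all }y\in\mathbb R^n,\ 0\le j\le s+1.\tag{4.3}$$

*Whenever (4.3) holds, $h$ is a diffeomorphism of $\mathbb R^n$ and $h(C)=C$.*

*Proof.* Fix $i$, $k$ and a multi-index $\beta$ with $|\beta|\le s+1$. At any $u$, the quantity $\partial^\beta\Phi_{ik}(u)$ is a linear form in the coefficients. The sum of the squares of its weights factors over the coordinates. All but at most $s+2$ factors are at most one, so this sum is bounded in terms of $s$ alone. By Lemma 2.4, there is $c=c(s)>0$ such that

$$\mathbb P\big(|\partial^\beta\Phi_{ik}(u)|>\tfrac12\rho_k^{-1/2}\big)\le2\exp(-c/\rho_k).$$

At most $2^n$ vectors $z$ contribute at any point. Hence $\partial^\beta\Phi_{ik}$ is always $O_s(n2^n)$-Lipschitz in the maximum norm. In its variables $u_i,\dots,u_n$, it is supported in the cube of radius $1/\rho_k$. Cover this cube by a grid of mesh $4^{-n}$.

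The logarithm of the number of choices of $i$, $\beta$ and a grid point is $O_s(n^2+n\log(1/\rho_k))$. This is negligible compared with $1/\rho_k\ge n^{16}$. A union bound shows that, with probability at least $1/2$, all these derivatives are bounded everywhere by $\rho_k^{-1/2}$, for every $k$.

Each partial derivative of $W$ of order at most $s+1$ is then bounded by $n\sum_k\rho_k^{1/2}\le2n^{-s-4}$. Multiplying by $n^{(s+1)/2}$ gives (4.3).

Under (4.3), $h$ is the identity plus a smooth contraction, so it is a diffeomorphism. By (4.2), $h_l(y)=y_l$ whenever $|y_l|\ge3/4$. Otherwise, $|h_l(y)|<1$. Thus $|h_l(y)|\le1$ if and only if $|y_l|\le1$. $\square$

Let $j(y)$ be the least index $j$ with $|h_j(y)|>2\sigma$. Put $j(y)=n+1$ if there is none. We say that a query at $y$ *opens* the coefficients $b_{ikz},b'_{ikz}$ with

$$i\le j(y),\qquad\max_{l\ge i}|y_l/\rho_k-z_l|<1.$$

By (4.2), the opened coefficients determine $j(y)$ and the germs at $y$ of all $h_l$ with $l\le j(y)$.

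**Lemma 4.2.** *Let $T<\binom nK$. Suppose that each of $y^1,\dots,y^T\in\mathbb R^n$ is chosen as a function of the previously opened coefficients and of independent randomness. Then the probability that (4.3) holds and some $y^t$ satisfies $j(y^t)=n+1$ is at most $3n^{-5}$.*

*Proof.* *Step (i). An unexplored equation cannot be guessed.* Call query $t$ *$(i,k)$-new* if there is no $t'<t$ with

$$j(y^{t'})\ge i,\qquad\max_{l\ge i}|y^{t'}_l-y^t_l|<2\rho_k.\tag{4.4}$$

Coefficients can be opened in increasing order of $i$, and each decision to continue depends only on coefficients already opened. Conditionally on the history, the unopened coefficients are therefore still independent and uniform.

Suppose that query $t$ is $(i,k)$-new and $\|y^t\|_\infty\le1/4$. Both properties are determined by the history. Put $u=y^t/\rho_k$. Every integer vector $z$ with $\max_{l\ge i}|u_l-z_l|<1$ occurs in $\Phi_{ik}$, and its coefficients are unopened. The squared weights of these coefficients in $\partial_i\Phi_{ik}(u)$ sum to

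$$\sum_{z_i\in\mathbb Z}\big(\omega(u_i-z_i)^2+\omega'(u_i-z_i)^2\big)\ge1.$$

Condition also on all the other coefficients. By (4.2) and Lemma 2.4, the probability that $|h_i(y^t)|\le\rho_k^{s+3/2}$ is at most $3\rho_k^{1/2}\le3N^{-8}$.

There are at most $N^3$ triples $(t,i,k)$. Hence, outside an event of probability $3n^{-5}$,

$$t\text{ is }(i,k)\text{-new and }\|y^t\|_\infty\le\tfrac14\quad\Longrightarrow\quad|h_i(y^t)|>\rho_k^{s+3/2}\ge N^8\rho_{k+1}.\tag{4.5}$$

The rest of the proof assumes (4.3) and (4.5) and is deterministic.

*Step (ii). Distances.* By (4.3), $\nabla W$ is $1/2$-Lipschitz in the maximum norm, and $h$ is 2-Lipschitz in that norm. Suppose that $j(y)\ge i$ and $j(y')\ge i$. If $\Delta=\|y-y'\|_\infty$ is attained at a coordinate $l<i$, then $\Delta\le4\sigma+\Delta/2$. Thus

$$\|y-y'\|_\infty\le\max\Big\{8\sigma,\ \max_{l\ge i}|y_l-y'_l|\Big\}.\tag{4.6}$$

*Step (iii). Counting.* We prove the following claim for $1\le k\le K+1$ and $0\le j\le n$.

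> If $j(y^t)>j$ and $\|y^t\|_\infty\le\frac14-4N\rho_k$, then at least $\binom{j}{K+1-k}$ indices $t'\le t$ satisfy $\|y^{t'}-y^t\|_\infty\le4N\rho_k$.

For $k=K+1$, take $t'=t$. Now let $k\le K$ and assume the claim for $k+1$.

Fix $1\le i\le j$. Start from query $t$. As long as the current query is not $(i,k)$-new, pass to an earlier query that witnesses (4.4). Every visited point $y$ has $j(y)\ge i$. By (4.6), each move has length at most $2\rho_k$. We therefore reach an $(i,k)$-new query $t_i\le t$ with

$$j(y^{t_i})\ge i,\qquad\|y^{t_i}-y^t\|_\infty\le2N\rho_k.$$

In particular, $\|y^{t_i}\|_\infty\le\frac14-4N\rho_{k+1}$.

If $i<i'\le j$, then $|h_i(y^{t_{i'}})|\le2\sigma$. On the other hand, (4.5) gives $|h_i(y^{t_i})|>N^8\rho_{k+1}$. Hence

$$\|y^{t_i}-y^{t_{i'}}\|_\infty\ge\tfrac12(N^8-2)\rho_{k+1}>8N\rho_{k+1}.$$

The cubes of radius $4N\rho_{k+1}$ about $y^{t_1},\dots,y^{t_j}$ are thus disjoint. They lie in the cube of radius $4N\rho_k$ about $y^t$. By induction, they contain at least

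$$\sum_{i=1}^j\binom{i-1}{K-k}=\binom{j}{K+1-k}$$

queries. This proves the claim.

*Step (iv). Conclusion.* If $j(y^t)=n+1$, then $\|y^t\|_\infty\le2\sigma+n^{-3}\le\frac14-4N\rho_1$. The claim with $k=1$ and $j=n$ gives $t\ge\binom nK>T$, a contradiction. $\square$

**Theorem 4.3.** *For each integer $s\ge3$, there are $c_s>0$ and $n_s$ with the following property. Let $n\ge n_s$ and $2^{-n}\le\varepsilon\le n^{-\log n}$. For every randomized algorithm making at most $n^{c_s\log\log(1/\varepsilon)}$ local queries, there is a $C^\infty$ mapping $F$ such that:*

(a) *on $C=[-1,1]^n$, $F$ is 1-Lipschitz and $\|F\|\le1$;*

(b) *$\mathrm{VIP}(C,F)$ has a $(1/2,1)$-Lyapunov function $\frac12\|y\|^2+W(y)$, where $W$ satisfies (4.3);*

(c) *the algorithm outputs an $\varepsilon$-solution with probability at most $1/n$.*

*Proof.* Put $m=\log(1/\varepsilon)$, so that $\log^2n\le m\le n$. Choose

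$$K=\Big\lfloor\frac{\log m}{4\log(2s+4)}\Big\rfloor.$$

For large $n$, we have $1\le K\le\sqrt n$, and (4.1) gives

$$3\log(1/\sigma)\le3(2s+10)m^{3/4}\le m.$$

Hence $\varepsilon\le\sigma^3$. For a suitable $c_s>0$, we also have

$$\binom nK\ge n^{K/2}>n^{c_s\log m}+1.$$

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$F_i(y)=\sigma^2h_i(y)\prod_{l<i}\chi\big(h_l(y)/\sigma\big),\qquad i=1,\dots,n.$$

Assume (4.3). On $C$ we have $|h_i|\le1$, so $\|F\|\le\sqrt n\,\sigma^2$ and $\|DF\|=O(n^{3/2}\sigma)$. This proves (a).

Each product $F_ih_i$ is nonnegative, so $\langle F,\nabla V\rangle\ge0$. Since $y-h(y)=-\nabla W(y)\in C$, we have $\langle\nu,h(y)\rangle\ge0$ for all $\nu\in N_C(y)$. Together with (4.3), this proves (b).

For $y\in C$, the number $y_i-F_i(y)$ lies between $y_i$ and $y_i-h_i(y)$. Hence $y-F(y)\in C$ and $r(y,1)=F(y)$. If $j(y)\le n$, the first index $i$ with $|h_i(y)|>\sigma$ satisfies $|F_i(y)|>\sigma^3$. Every $\varepsilon$-solution therefore has $j(y)=n+1$.

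Whether or not (4.3) holds, the components $F_i$ with $i>j(y)$ vanish near $y$. The remaining components involve only those $h_l$ with $l\le j(y)$. The answer to a local query is thus determined by the coefficients that it opens.

Treat the output as one more query and apply Lemma 4.2. By Lemma 4.1, the probability of success conditional on (4.3) is at most $6n^{-5}$. Some realization satisfying (4.3) therefore has property (c). $\square$

**Theorem 4.4.** *For each integer $s\ge3$, there is $c_s'>0$ such that the following holds for all sufficiently large $n$. For every randomized algorithm making at most $n^{c_s'\log n}$ local or first-order queries in $C=[-1,1]^n$, there is a 2-hidden convex function $f=\psi\circ h$ that it minimizes to accuracy $2^{-n}$ with probability at most $1/n$.*

*The function $\psi$ depends only on $n$ and $s$. The mapping $h-\mathrm{id}$ and its derivatives up to order $s$ are bounded by $1/n$.*

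*Proof.* Use the construction in dimension $d=\lfloor\sqrt n\rfloor$, with

$$K=\Big\lfloor\frac{\log d}{2\log(2s+4)}\Big\rfloor.$$

Extend $h$ by the identity in the remaining coordinates, and put

$$\psi(u)=\max_{1\le i\le d}\sigma^i|u_i|.$$

On the event of Lemma 4.1, $f=\psi\circ h$ is 2-hidden convex and has minimum zero. The derivative bounds hold because $d^{-3}\le1/n$.

By (4.1), for large $n$,

$$(d+1)\log(1/\sigma)\le(d+1)(2s+10)\sqrt d\log d\le n.$$

Thus $f(y)\le2^{-n}$ implies $|h_i(y)|\le\sigma$ for all $i\le d$, and so $j(y)=d+1$.

On the same event, let $y\in C$ and $j=j(y)\le d$. The $j$th term of the maximum exceeds $2\sigma^{j+1}$, whereas all later terms are at most $\sigma^{j+1}$. Near $y$, we therefore have $f=\max_{i\le j}\sigma^i|h_i|$. This germ is determined by the opened coefficients. So is the first-order answer obtained from the least maximizing index.

Answer queries by this truncated maximum on every realization, and treat the output as one more query. Lemma 4.2 applies, and $\binom dK\ge d^{K/2}=n^{\Omega(\log n)}$. Conditionally on the event of Lemma 4.1, the answers are correct and the probability of success is at most $6d^{-5}\le1/n$. Averaging gives the required function. $\square$

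Combining Theorems 3.3 and 4.3, and Theorems 3.4 and 4.4, gives the following result.

**Corollary 4.5.** *Let $C=[-1,1]^n$. The following worst-case query complexities hold both for deterministic algorithms and for randomized algorithms with success probability $2/3$.*

(a) *For 1-Lipschitz mappings with $\|F\|\le1$ that admit a $(1/2,1)$-Lyapunov function, finding an $\varepsilon$-solution takes $n^{\Theta(\log\log(1/\varepsilon))}$ evaluations, uniformly for $2^{-n}\le\varepsilon\le n^{-\log n}$.*

(b) *Minimizing a 2-hidden convex function to accuracy $2^{-n}$ takes $n^{\Theta(\log n)}$ first-order queries.*

**Conclusion.** Replacing the squared distance in the Minty condition by an unknown smooth strongly convex Lyapunov function changes the complexity from polynomial to quasi-polynomial, in the range of Corollary 4.5. Both bounds reflect the same fact: smoothness leaves about $\log\log(1/\varepsilon)$ independent scales, and each scale costs a polynomial factor. We have not determined the constant in the exponent. The hard examples are infinitely differentiable but not analytic, so the lower bound for uniformly analytic Lyapunov functions is not settled here.
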